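# Optimal Privacy Budgets for Explaining Aggregate Query Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

The DPXPlain framework of Tao, Gilad, Machanavajjhala and Roy explains a comparison between two group-by aggregates under zero-concentrated differential privacy (zCDP). It reports $k$ of $M$ candidate predicates, with confidence intervals for their influences and ranks. At fixed accuracy, its guarantees for these three outputs need budgets of order $k\ln^2M$, $k$ and $k\ln M\ln\ln M$.

We determine the optimal budgets up to constant factors. Let $s$ be the number of attribute sets used by the predicates, and let $\kappa=\min(k,s)$. The optimal orders are $\kappa(\ln^2(es/\kappa)+\ln(eM/\kappa))$, $\kappa$ and $\kappa\ln(es/\kappa)$. None of them grows with $k$ beyond $k=s$, and the cost of ranks does not depend on the attribute domains. If coverage is measured over the whole run, including selection, the rank term falls further to $\kappa$. The resulting total is optimal among all mechanisms that produce an explanation table. The lower bounds hold for the DPXPlain influence function with singleton predicates, for each of COUNT, SUM and AVG.

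## 1 Introduction

An analyst who receives differentially private answers to a group-by query cannot inspect the tuples to learn why one group exceeds another. DPXPlain [1] addresses this in three phases. Phase-1 answers the query. Phase-2 checks whether noise could account for the comparison. Phase-3 returns an *explanation table*, which lists $k$ influential predicates with confidence intervals for the influence and the rank of each.

The main theorem of [1] states that the framework is $(\rho_q+\rho_{Topk}+\rho_{Influ}+\rho_{Rank})$-zCDP. In its default setting, Phase-3 takes $2.0$ of a total budget of $2.1$, and half of that goes to ranks. We ask how much budget a table of given accuracy requires.

**Example 1.1.** The running example of [1] has $M=103$ predicates, such as `education = "Bachelors"`, over $s=8$ attributes. The analysis in [1] allows one tuple to move all 103 influences by the full sensitivity, and every row pays for its own binary searches over all 103 ranks. A tuple, however, satisfies only eight predicates. It also moves the other influences, through the group sizes and means, but we will see that these changes have a bounded sum within each attribute.

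Throughout, we write
$$\kappa=\min(k,s),\qquad \Lambda=\ln(es/\kappa),\qquad H^2=\Lambda^2+\ln(eM/\kappa).$$
The table gives budgets for error $\alpha$, in units of $(\text{sensitivity}/\alpha)^2$, at a fixed confidence level.

| Output | DPXPlain [1] | This paper |
|---|---|---|
| Top-$k$ predicates | $O(k\ln^2M)$ | $\Theta(\kappa H^2)$ |
| Influences of given predicates | $O(k)$ | $\Theta(\kappa)$ |
| Ranks of given predicates | $O(k\ln M\ln\ln M)$ | $\Theta(\kappa\Lambda)$ |
| Rank term, with coverage over the whole run | $O(k\ln M\ln\ln M)$ | $\Theta(\kappa)$ |

### Our Contributions

- We bound the total sensitivity of any family of mutually exclusive predicates by no more than the bound that [1] uses for one predicate.
- We give mechanisms for the three steps of Phase-3 that keep the influence function and the coverage guarantees of [1] at the smaller budgets above.
- We give a joint mechanism in which rank intervals cost only a constant factor more than influence intervals. It uses the randomness of the selection in place of a search over ranks.
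- We prove matching lower bounds for each step and for the whole table.

## 2 Preliminaries

**Differential privacy.** Two databases are neighbors if they differ by the addition or removal of one tuple. A mechanism is $\rho$-zCDP, or has *cost* $\rho$, if its outputs on neighbors have Rényi divergence at most $\rho\lambda$ at every order $\lambda>1$. We use the following known facts.

- Costs add under adaptive composition, and post-processing is free [2].
- An $\varepsilon$-DP mechanism has cost $\varepsilon^2/2$ [2].
- Adding independent $\mathcal N(0,\sigma^2)$ noise to a vector of $\ell_2$-sensitivity $d$ has cost $d^2/(2\sigma^2)$ [2].
- On databases $n$ steps apart, the outputs of a mechanism of cost $\rho$ have KL divergence at most $\rho n^2$ [2].
- Adding independent Gumbel noise of scale $\sigma$ to scores of sensitivity $d$ and reporting the indices of the $n$ largest has cost $nd^2/(2\sigma^2)$ [3, 4]. For $n=1$, this samples an index with probability proportional to $e^{\text{score}/\sigma}$.

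**Influence.** Fix a question that compares groups 1 and 2, of sizes $n_1$ and $n_2$. For a predicate $p$, let $c_i$ be the number of tuples of group $i$ that satisfy $p$. Put $r_i=n_i-c_i$, $f=\min(r_1,r_2)$ and $G=\max(n_1,n_2)+1$. Let $d_i$ be the decrease in the aggregate of group $i$ when those $c_i$ tuples are deleted. The influence defined in [1] is
$$x_p=(d_1-d_2)f/G\quad\text{(COUNT, SUM)},\qquad x_p=(d_1-d_2)f\quad\text{(AVG)},$$
with $x_p=0$ if $f=0$.

Let $a=1$ for COUNT. For SUM, let $a$ be the largest absolute value in the domain of the aggregate attribute. For AVG, let $a$ be the largest value minus the smallest. We assume $a>0$ and set $\Delta=4a$.

**Ranks and facets.** Let $\mathcal P$ be a public set of $M$ predicates. Their sorted influences are $y_1\ge\dots\ge y_M$, with $y_0=\infty$ and $y_{M+1}=-\infty$. Ties in $\operatorname{rank}(p)$ are broken in a fixed order.

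We partition $\mathcal P$ publicly into $s$ nonempty *facets*, each a set of mutually exclusive predicates. Conjunctions of $l$ equalities on distinct attributes, out of $m$ attributes, form $s=\binom ml$ facets whatever the domain sizes.

## 3 Accurate Private Explanations

We use the error measures of the utility bounds in [1].

**Definition 3.1 (Accuracy).**

- A list of distinct predicates $p_1,\dots,p_k$ is *$\alpha$-accurate* if $x_{p_u}\ge y_u-\alpha$ for all $u$.
- An influence interval for $p$ is *$\alpha$-accurate* if it contains $x_p$ and lies in $[x_p-\alpha,x_p+\alpha]$.
- A rank interval $[L,U]$ for $p$ is *$\alpha$-accurate* if $L\le\operatorname{rank}(p)\le U$, $y_L\le x_p+\alpha$ and $y_U\ge x_p-\alpha$.

Fix a confidence level $\gamma\in(0,1)$. Put $\beta=1-\gamma$ and $b=\ln(30/\beta)$. Asymptotic notation hides constants that depend only on $\gamma$.

**Problem 1 (Top-$k$).** Output a list that is $\alpha_T$-accurate with probability at least $\gamma$.

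**Problem 2 (Influences).** Given $k$ distinct predicates, output an influence interval for each. Each interval must be $\alpha_I$-accurate with probability at least $\gamma$.

**Problem 3 (Ranks).** Given $k$ distinct predicates, output a rank interval for each. Each interval must be $\alpha_R$-accurate with probability at least $\gamma$.

**Problem 4 (Table).** Output a list together with both intervals for each row. The list, and each interval separately, must have the accuracy above with probability at least $\gamma$ over the whole run.

Solving Problems 1–3 in turn, as [1] does, solves Problem 4. It also gives coverage conditional on the selected list, which Problem 4 does not require.

## 4 Computing Explanations with Optimal Budgets

This section describes the mechanisms. The longer proofs are in Appendix A.

### 4.1 Sensitivity of a Facet

**Proposition 4.1.** For every facet $C$ and all neighbors $D,D'$,
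$$\sum_{p\in C}|x_p(D)-x_p(D')|\le\Delta .$$

Our upper bounds use no other property of the influence function. They therefore apply to arbitrary scores of sensitivity $\Delta$, with singleton facets and $s=M$.

From here on we divide influences by $\Delta$, restoring it in Theorem 4.6 and Section 5. Any $k$ predicates meet at most $\kappa$ facets, so their influences have $\ell_2$-sensitivity at most $\sqrt\kappa$. The estimates
$$\hat x_p=x_p+\mathcal N(0,w^2/(2b))\tag{1}$$
together cost $\kappa b/w^2$. Each has error at most $w$ except with probability $2e^{-b}$. With $w=\alpha_I/2$, the intervals $\hat x_p\pm w$ solve Problem 2 at cost $O(\kappa/\alpha_I^2)$.

### 4.2 Top-k Predicates

We select promising facets and *open* them, meaning that we estimate all their influences. We then repair the worst mistakes in rounds of decreasing size, following the correction scheme of [5].

Let $m_C=\max_{p\in C}x_p$, let $w=\alpha_T/21$, and let $h$ be the least power of two with $h\ge\kappa$. For $j=0,\dots,\log_2h$, put
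$$h_j=h/2^j,\qquad w_j=2^{-j/4}w,\qquad g_j=\lceil h_j/4\rceil,\qquad z_j(n)=\ln(2en/g_j)+b+j .$$
Round $j$ has two steps.

1. Add Gumbel noise of scale $w_j/(2z_j(s))$ to the facet scores, and let $S_j$ be the top $2h_j$ facets. If $2h_j\ge s$, take all facets.
2. For every $p$ in these facets, set or overwrite $\tilde x_p=x_p+\mathcal N(0,w_j^2/(2z_j(M)))$.

In round 0 the score of $C$ is $m_C$. In later rounds it is the *loss* of $C$:

- For an opened facet, the loss is $\max_{p\in C}|\tilde x_p-x_p|$.
- For an unopened facet, it is $m_C-m^*$, where $m^*$ is the $(h+1)$-st largest facet maximum in $S_0$.

The output is the $k$ opened predicates with the largest estimates, in decreasing order of estimate.

**Proposition 4.2.** This mechanism solves Problem 1, with failure probability at most $4e^{-b}$, at cost $O(\kappa H^2/\alpha_T^2)$.

### 4.3 Rank Intervals for Given Predicates

Call an integer $t$ a *$w$-count* of $Q\subseteq\mathcal P$ at $\theta$ if
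$$|\{p\in Q:x_p>\theta+w\}|\le t\le|\{p\in Q:x_p\ge\theta-w\}|.$$
For $Q=\mathcal P$, this says that $y_t\ge\theta-w$ and $y_{t+1}\le\theta+w$.

**Lemma 4.3.** Given $K$ thresholds, let $K'=\min(K,s)$. At cost $O(K'\ln(es/K')/w^2)$, one can output an integer for each threshold such that each is a $w$-count of $\mathcal P$ with probability at least $1-7e^{-b}$.

The mechanism averages the sorted influences over blocks of about $s/K'$ ranks. One noisy release of these averages locates each threshold to within two blocks. Only a search among $O(s/K')$ ranks remains.

**Theorem 4.4.** Problem 3 can be solved at cost $O(\kappa\Lambda/\alpha_R^2)$.

*Proof.* Take $w=\alpha_R/5$ and release (1). Apply Lemma 4.3 to the $2k$ thresholds $\hat x_p\pm3w$, obtaining $t^\pm$, and report $[L,U]=[t^++1,\,t^-]$. For each $p$, except with probability $16e^{-b}$,
$$y_{L-1}\ge\hat x_p+2w>x_p>\hat x_p-2w\ge y_{U+1},$$
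$$y_L\le\hat x_p+4w\le x_p+5w,\qquad y_U\ge\hat x_p-4w\ge x_p-5w .$$
The first line gives $L\le\operatorname{rank}(p)\le U$. The cost is as stated because $\kappa\le K'\le2\kappa$. ∎

### 4.4 Rank Intervals for Selected Predicates

The factor $\Lambda$ is necessary for given predicates. If $p$ may be the last of a large cluster of nearly tied predicates, its interval must identify exactly where the cluster ends. A randomly selected predicate is rarely near either end of its cluster, so approximate endpoints suffice. This removes the factor.

**Theorem 4.5.** For every $\sigma>0$, Problem 4 can be solved at cost $O(\kappa/\sigma^2)$ with $\alpha_T=O(H\sigma)$, $\alpha_I=2\sigma$ and $\alpha_R=5\sigma$.

### 4.5 The Overall Guarantee

We keep Phase-1 of [1], which costs $\rho_q$. Phase-2 and the conversion to relative influences are post-processing.

**Theorem 4.6 (Main theorem).** Consider any COUNT, SUM or AVG question, any $k\le M$, and any errors $\alpha_T,\alpha_I,\alpha_R>0$.

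(a) Phase-3 can solve Problems 1–3 in turn so that the framework is $\rho$-zCDP with
$$\rho=\rho_q+O\!\left(\Delta^2\kappa\left(\frac{H^2}{\alpha_T^2}+\frac1{\alpha_I^2}+\frac{\Lambda}{\alpha_R^2}\right)\right).$$

(b) Phase-3 can solve Problem 4 so that the framework is $\rho$-zCDP with
$$\rho=\rho_q+O\!\left(\Delta^2\kappa\left(\frac{H^2}{\alpha_T^2}+\frac1{\alpha_I^2}+\frac1{\alpha_R^2}\right)\right).$$

*Proof.* For (a), compose Proposition 4.2, the release (1) and Theorem 4.4. For (b), apply Theorem 4.5 with $\sigma$ a small constant multiple of $\min(\alpha_T/H,\alpha_I,\alpha_R)/\Delta$. ∎

## 5 Lower Bounds

Each Phase-3 term of Theorem 4.6 is necessary, already for singleton predicates, which are the default in [1].

**Theorem 5.1.** Let $\mathcal P$ consist of all $M=sN$ singleton equality predicates on $s\ge2$ attributes with $N\ge2$ values each. Let $\gamma\ge0.9$, $1\le k\le M$, $\alpha_T\ge\Lambda\Delta$ and $\alpha_I,\alpha_R\ge\Delta$. For each of COUNT, SUM and AVG:

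1. Problem 1 requires cost $\Omega(\Delta^2\kappa H^2/\alpha_T^2)$.
2. Problem 2 requires cost $\Omega(\Delta^2\kappa/\alpha_I^2)$.
3. Problem 3 requires cost $\Omega(\Delta^2\kappa\Lambda/\alpha_R^2)$.
4. Problem 4 requires cost $\Omega\big(\Delta^2\kappa(H^2/\alpha_T^2+1/\alpha_I^2+1/\alpha_R^2)\big)$.

These bounds hold even if the exact group sizes and aggregates are given for free.

If an error is smaller than the theorem allows, monotonicity shows that the cost is already $\Omega(\kappa)$. When the rank term dominates, items 3 and 4 together with Theorem 4.6 show that solving the three steps separately costs $\Theta(\Lambda)$ times as much as solving Problem 4 directly.

## 6 Related Work

**Private explanations.** The framework, the influence function and the reduction of ranks to comparisons with sorted influences are due to Tao et al. [1]. The bounds we quote are from their arXiv version. Xia and Gu [6] give asymptotically valid private rank intervals in a different setting, the Bradley–Terry model.

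**Private selection.** The Gumbel top-$k$ mechanism is analyzed in [3, 4]. Bafna and Ullman [7] and Steinke and Ullman [8] prove selection lower bounds for data in which a record can affect every candidate. The $\kappa\Lambda^2$ part of Theorem 5.1 adapts the fingerprinting argument of [8] to our setting. Alternating private selection with measurement is familiar from MWEM [9]. Correcting errors in shrinking rounds to avoid a union bound comes from Ghazi, Kumar and Manurangsi [5].

**Ranks and counts.** Hay et al. [10] add noise to a sorted histogram and apply isotonic regression. Lemma A.1 below is a threshold form of that estimator. Our search within blocks uses the weighted-median rule of Burnashev and Zigangirov [11], and its treatment of near ties follows work on noisy binary search [12, 13]. Huang, Liang and Yi [14] analyze binary search for one quantile under zCDP, with a $\sqrt{\log\log}$ gap to their lower bound. Scaling Cauchy noise by a smooth sensitivity bound is due to Nissim, Raskhodnikova and Smith [15]. Mutual-information lower bounds for zCDP come from [2].

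To our knowledge, the facet bound, the optimal rank budgets and the optimal budget for the whole table are new.

## 7 Future Work

Our results are asymptotic, and we have not evaluated them experimentally. The constants in Theorem 4.5 in particular would have to be reduced before use. For conjunctions of two or more attributes the upper bounds hold, but dependencies between facets may allow smaller budgets. It also remains open to find the optimal budget for a whole table with coverage conditional on the list. Theorems 4.6(a) and 5.1 determine it up to the factor $\Lambda$ in the rank term.

## References

[1] Y. Tao, A. Gilad, A. Machanavajjhala, S. Roy. DPXPlain: Privately explaining aggregate query answers. PVLDB 16, 2022; arXiv:2209.01286. Journal version: Differentially private explanations for aggregate query answers, VLDB Journal.

[2] M. Bun, T. Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC 2016.

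[3] D. Durfee, R. Rogers. Practical differentially private top-k selection with pay-what-you-get composition. NeurIPS 2019.

[4] M. Cesar, R. Rogers. Bounding, concentrating, and truncating: Unifying privacy loss composition for data analytics. ALT 2021.

[5] B. Ghazi, R. Kumar, P. Manurangsi. On avoiding the union bound when answering multiple differentially private queries. COLT 2021.

[6] X. Xia, J. Gu. Differentially private statistical inference for rankings from pairwise comparisons. arXiv:2611.13485.

[7] M. Bafna, J. Ullman. The price of selection in differential privacy. COLT 2017.

[8] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS 2017.

[9] M. Hardt, K. Ligett, F. McSherry. A simple and practical algorithm for differentially private data release. NeurIPS 2012.

[10] M. Hay, V. Rastogi, G. Miklau, D. Suciu. Boosting the accuracy of differentially private histograms through consistency. PVLDB 3, 2010.

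[11] M. Burnashev, K. Zigangirov. An interval estimation problem for controlled observations. Problems of Information Transmission, 1974.

[12] R. Karp, R. Kleinberg. Noisy binary search and its applications. SODA 2007.

[13] L. Gretta, E. Price. Sharp noisy binary search with monotonic probabilities. ICALP 2024.

[14] Z. Huang, Y. Liang, K. Yi. Instance-optimal mean estimation under differential privacy. NeurIPS 2021.

[15] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. STOC 2007.

## Appendix A. Proofs

### A.1 Facet Sensitivity (Proposition 4.1)

A tuple outside both groups changes nothing. By symmetry, assume that a tuple is added to group 1. Primes denote the new values. Within a facet, the new tuple satisfies at most one predicate, and $\sum_pc_i\le n_i$.

**COUNT and SUM.** Let $\phi=f/G\in[0,1)$. Since $f'\in\{f,f+1\}$ and $G'\in\{G,G+1\}$, we have $|\phi'-\phi|\le1/G$. Also $|d_i|\le ac_i$, and
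$$x_p'-x_p=(d_1'-d_1)\phi'+(d_1-d_2)(\phi'-\phi).$$
The first term is nonzero for at most one predicate of the facet. The absolute changes therefore sum to at most $a+a(n_1+n_2)/G\le3a$.

**AVG.** Let $\mu_i$ be the mean of group $i$, and let $\pi_i=c_i/n_i$. Let $T_i$ be the sum of $(\text{value}-\mu_i)$ over the tuples of group $i$ that satisfy $p$. For an empty group, set $\pi_i=T_i=0$. Set $d_i=0$ when $r_i=0$.

If $0<c_i<n_i$, then $d_i$ equals $\pi_i$ times the difference between the means of the satisfying and non-satisfying tuples. Hence, in all cases,
$$T_i=r_id_i,\qquad |d_i|\le a\pi_i .$$
If $n_1>0$, then $|\mu_1'-\mu_1|\le a/(n_1+1)$.

Suppose the new tuple satisfies $p$. Then $f$ and the non-satisfying tuples are unchanged, so $|x_p'-x_p|\le fa/(n_1+1)\le a$.

Otherwise $|T_1'-T_1|\le c_1a/(n_1+1)\le a\pi_1$, and there are two cases.

- If $r_1<r_2$, then $x_p=T_1-r_1d_2$ and $x_p'=T_1'-(r_1+1)d_2$. The change is at most $a(\pi_1+\pi_2)$.
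- If $r_1\ge r_2$, the change is $r_2|d_1'-d_1|\le(r_1+1)|d_1'-d_1|=|T_1'-T_1-d_1|\le2a\pi_1$.

The total over the facet is at most $a+a\sum_p(2\pi_1+\pi_2)\le4a$. ∎

### A.2 Top-k (Proposition 4.2)

**Privacy.** Given the earlier outputs, every score has sensitivity at most 2. The influences in $S_j$ have squared $\ell_2$-sensitivity at most $2h_j$. Round $j$ therefore costs $O\big(h_j(z_j(s)^2+z_j(M))/w_j^2\big)$.

Since $g_j\ge\kappa2^{-j-2}$, we have $z_j(s)=O(\Lambda+j)$ and $z_j(M)=O(\ln(eM/\kappa)+j)$. The total cost is
$$O\Big(\frac{\kappa}{w^2}\sum_j2^{-j/2}(H^2+j^2)\Big)=O(\kappa H^2/w^2).$$

**Accuracy.** Consider at most $n$ independent events, each of probability at most $2e^{-z_j(n)}$. The probability that $g_j$ or more occur is at most
$$\big(2en\,e^{-z_j(n)}/g_j\big)^{g_j}\le e^{-b-j}.$$
A standard Gumbel variable exceeds $z$ in absolute value with probability at most $2e^{-z}$. So, except with probability $2\sum_je^{-b-j}\le4e^{-b}$, the following hold in every round $j$:

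- Fewer than $h_j/4$ Gumbel noises exceed $w_j/2$ in absolute value.
- Fewer than $h_j/4$ Gaussian noises exceed $w_j$ in absolute value.

Assume this, and let $\tau_j=w_0+\dots+w_j\le7w$. We show by induction that after round $j$, fewer than $h_j/2$ facets have loss above $\tau_j$.

Inside $S_j$, fewer than $h_j/4$ facets have new loss above $w_j$. Suppose $S_j$ omits some facet, and let $v$ be the $(h_j+1)$-st largest score in $S_j$. At least $h_j$ members of $S_j$ have score at most $v$, so one of them has noisy score at most $v+w_j/2$. Hence fewer than $h_j/4$ facets outside $S_j$ have score above $v+w_j$.

For $j=0$ we have $v=m^*$. For $j\ge1$ the induction hypothesis gives $v\le\tau_{j-1}$. In both cases fewer than $h_j/4$ facets outside $S_j$ have loss above $\tau_j$, which completes the induction.

In the last round $h_j=1$, so every final loss is at most $7w$. Fix $u\le k$. We claim that at least $u$ opened predicates have influence at least $y_u-7w$. This is clear if the true top $u$ are all opened. Otherwise an unopened facet has $m_C\ge y_u$, so $m^*\ge y_u-7w$. In that case $2h<s$, so $k=\kappa\le h$, and $h+1$ facets of $S_0$ each supply such a predicate.

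All estimates have error at most $7w$. Thus $\tilde x_{p_u}\ge y_u-14w$ and $x_{p_u}\ge y_u-21w$. ∎

### A.3 Counting (Lemma 4.3)

Sorting does not increase $\ell_2$ or $\ell_\infty$ distances. So each $y_t$ has sensitivity at most 1, and $(y_1,\dots,y_M)$ has $\ell_2$-sensitivity at most $\sqrt s$.

**Lemma A.1.** Let $\mu_1\ge\dots\ge\mu_n$, with $\mu_0=\infty$ and $\mu_{n+1}=-\infty$. Let $\tilde\mu_i=\mu_i+\mathcal N(0,w^2/(2b))$, with independent noises. For $\theta$ independent of these noises, let $q\in\{0,\dots,n\}$ maximize $\sum_{i=1}^q(\tilde\mu_i-\theta)$. With probability at least $1-4e^{-b}$, we have $\mu_q\ge\theta-w$ and $\mu_{q+1}\le\theta+w$.

*Proof.* Let $i_0$ be the first index with $\mu_{i_0}<\theta-w$. If $q\ge i_0$, maximality gives $\sum_{i=i_0}^q(\tilde\mu_i-\theta)\ge0$. Then for some $r\ge1$, the $r$ noises starting at $i_0$ sum to at least $rw$. This has probability at most $\sum_{r\ge1}e^{-rb}\le2e^{-b}$. The other inequality is symmetric, using the last index with $\mu_i>\theta+w$. ∎

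To prove Lemma 4.3 it suffices to produce $3w$-counts and then rescale $w$.

**Blocks.** Let $B=\lceil s/K'\rceil$. For $i\le\lfloor M/B\rfloor$, let $\mu_i$ be the mean of $y_{(i-1)B+1},\dots,y_{iB}$. By Cauchy–Schwarz, $\mu$ has squared $\ell_2$-sensitivity at most $s/B\le K'$. Release $\tilde\mu$ once, at cost $K'b/w^2$, and compute $q$ for each threshold $\theta$.

If $B=1$, return $q$. Otherwise $K'=K$, and we put
$$lo=\max(0,(q-1)B),\qquad hi=\min(M+1,(q+1)B).$$
When the conclusion of Lemma A.1 holds, $y_{lo}\ge\theta-w$ and $y_{hi}\le\theta+w$. The at most $2B$ candidates $lo,\dots,hi-1$ then include a $w$-count $t^*$, namely the last candidate $t$ with $y_t\ge\theta-w$.

**Search.** Give each candidate weight 1. Repeat the following $T=120\lceil\log_2(2B)+b\rceil$ times:

1. Take a weighted median $t$ and test whether $y_t+\mathcal N(0,w^2/9)\ge\theta$.
2. If so, halve the weights of all candidates $\le t$. Otherwise halve the weights of all candidates $\ge t$.

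Sort the $T$ medians, and let $t_1\le t_2$ be those in positions $T/3$ and $2T/3$. Return $t_2$ if $y_{t_2}+\mathcal N(0,w^2/(2b))\ge\theta-2w$, and return $t_1$ otherwise. The cost per threshold is $O(T/w^2)$, which gives the stated total.

**Correctness.** Each round multiplies the total weight by at most $3/4$. Suppose that in some round the noise is at most $w$ in absolute value and $t$ is not a $w$-count.

- If $y_t<\theta-w$, then $t^*<t$ and the test answers no.
- If $y_{t+1}>\theta+w$, then $t^*>t$ and the test answers yes.

In neither case is the weight of $t^*$ halved.

Let $V$ be the number of rounds whose median is a $w$-count, and let $W$ be the number whose noise exceeds $w$ in absolute value. Then $2^{-V-W}\le2B(3/4)^T$. Each noise is that large with probability below $0.003$, so $\Pr[W\ge T/20]\le(0.06e)^{T/20}\le e^{-b}$. Outside this event,
$$V\ge\big(\log_2(4/3)-1/120-1/20\big)T>T/3 .$$

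The $w$-counts form an interval of integers, so $t_1$ or $t_2$ is one. Except with probability $2e^{-b}$, the final noise is at most $w$ in absolute value. Then $t_2$ is returned whenever it is a $w$-count. If $t_1$ is a $w$-count but $t_2$ is returned, then $y_{t_2}\ge\theta-3w$ and $y_{t_2+1}\le y_{t_1+1}\le\theta+w$. The output is therefore a $3w$-count, with total failure probability at most $7e^{-b}$. ∎

### A.4 The Whole Table (Theorem 4.5)

After selecting the list, we always release (1) with $w=\sigma$. This gives the influence intervals, and two thresholds $\theta^\pm=\hat x_{p_u}\pm3\sigma$ for each row $u$. There are three cases, determined by public parameters.

**Case 1: $k\ge s$.** Here $\Lambda=1$, so Proposition 4.2 and Theorem 4.4 suffice.

**Case 2: $H^2\le k<s$.** Select by Proposition 4.2 with $\alpha_T=H\sigma$. As in Theorem 4.4, it suffices to find $\sigma$-counts at the thresholds of each row. We make three releases:

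- $\hat y=y_k+\mathcal N(0,\sigma^2/(2b))$.
- The noisy vector of Lemma A.1 for $(y_1,\dots,y_k)$, with $w=\sigma$. It costs at most $kb/\sigma^2$.
- The $(\sigma/2)$-counts of Lemma 4.3 at the grid points $\hat y-i\sigma$, for $0\le i\le\lceil H\rceil+5$.

The last release costs $O(H\ln(es)/\sigma^2)$. This is $O(k/\sigma^2)$, because $H\ln(es)\le H(H+\ln k)\le2k$.

Assume that the list is accurate and that $\hat y$ and $\hat x_{p_u}$ have error at most $\sigma$. Let $\theta$ be a threshold of row $u$.

- If $\theta\ge\hat y$, use the $q$ of Lemma A.1. It is a $\sigma$-count of $\mathcal P$ even when $q=k$, since $y_{k+1}\le y_k\le\theta+\sigma$.
- Otherwise $\hat y-(H+5)\sigma\le\theta<\hat y$. The nearest grid point is within $\sigma/2$ of $\theta$, so its count is a $\sigma$-count at $\theta$.

The choice of count is independent of the noise in the last two releases. The failure probability of the row is thus at most $(4+2+2+14)e^{-b}\le\beta$.

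**Case 3: $k<\min(s,H^2)$.**

*Selection.* Start with $Q_1=\mathcal P$. For a set $Q$ and each facet $C$ that meets it, let $m_C(Q)=\max_{p\in C\cap Q}x_p$. In step $u=1,\dots,k$:

1. Draw a facet $C$ with probability $e^{m_C(Q_u)/\sigma}/W_u$, where $W_u$ is the normalizing sum.
2. Add independent $\mathcal N(0,\sigma^2)$ noise to the influences in $C\cap Q_u$, and let $p_u$ be the maximizer.
3. Put $Q_{u+1}=Q_u\setminus\{p_u\}$.

This costs $k/\sigma^2$. The best influence in $Q_u$ is at least $y_u$. By union bounds over facets, predicates and steps, with probability at least $\gamma$ the list has error at most
$$\sigma\ln(2sk/\beta)+2\sigma\sqrt{2\ln(4Mk/\beta)} .$$
This is $O(H\sigma)$, since $\ln k\le2\ln H$.

A predicate that lies $d\sigma$ below the maximum of $C\cap Q_u$ wins step 2 with probability at most $e^{-d^2/4}\le e^{1-d}$. Therefore
$$\Pr[p_u=p\mid Q_u]\le e^{1+x_p/\sigma}/W_u\qquad\text{for all }p.\tag{2}$$

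*Rank intervals.* Apply Lemma A.1, with $w=\sigma$, to the sorted influences of the $k$ selected predicates. One release, of cost at most $kb/\sigma^2$, gives each row $\sigma$-counts $q^\pm$ of the selected set at $\theta^\pm$.

For the unselected set $Q=Q_{k+1}$, which is nonempty, define
$$\Psi(\theta)=\sum_{p\in Q}\min\Big\{1,\max\Big\{0,\frac{x_p-\theta}{\sigma}\Big\}\Big\},\qquad F_Q(\theta)=\sum_{C:\,C\cap Q\neq\emptyset}\min\big\{1,e^{2(m_C(Q)-\theta)/\sigma}\big\}.$$
Define $F_{Q_u}$ in the same way. Let $c=10/\beta$ and $\eta=\beta/(160e^{10}c)$. For each row, draw independent standard Cauchy variables $Z^\pm$ and release
$$o^\pm=\Psi(\theta^\pm)+\eta F_Q(\theta^\pm)(Z^\pm\pm c).$$
Report $L=1+q^++\lfloor o^+\rfloor$ and $U=q^-+\lceil o^-\rceil$. If these do not satisfy $1\le L\le U\le M$, report $[1,M]$.

*Privacy of $o^\pm$.* Fix the earlier outputs. Move the influence vector linearly from $x(D)$ to $x(D')$ in unit time, so that each facet moves at $\ell_1$-speed at most 1. Write $F=F_Q(\theta)$.

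Only facets with $m_C(Q)\ge\theta$ contribute to the derivative of $\Psi$, and there are at most $F$ of them. So, almost everywhere along the path,
$$|\dot\Psi|\le F/\sigma,\qquad |\dot F|\le2F/\sigma .$$
For a Cauchy law with location $\ell$ and scale $\Gamma$, the log density at any point changes at rate at most $(|\dot\ell|+|\dot\Gamma|)/\Gamma$. Here $\ell=\Psi\pm c\eta F$ and $\Gamma=\eta F$. Each release is therefore $\varepsilon$-DP with $\varepsilon=(1/\eta+2c+2)/\sigma$. The $2k$ releases cost $O(k/\sigma^2)$.

*Accuracy of row $u$.* Assume that $|\hat x_{p_u}-x_{p_u}|\le\sigma$, that $q^\pm$ are $\sigma$-counts, and that $|Z^\pm|\le c$. These assumptions fail with total probability at most $10e^{-b}+\beta/5$.

Let $n^>(v)$ and $n^\ge(v)$ count the predicates of $\mathcal P$ with influence $>v$ and $\ge v$. The value $\Psi(\theta)$ lies between the two integers that bound a $\sigma$-count of $Q$ at $\theta$. Adding the counts of the selected set gives
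$$n^>(\theta^-+\sigma)-2c\eta F_Q(\theta^-)\le U\le n^\ge(\theta^--\sigma),\tag{3}$$
$$n^>(\theta^++\sigma)\le L-1\le n^\ge(\theta^+-\sigma)+2c\eta F_Q(\theta^+).\tag{4}$$

Divide the real line into bins $[v,v+\sigma)$ with $v\in\sigma\mathbb Z$, and put
$$J(v)=\lfloor2c\eta e^8F_{Q_u}(v)\rfloor .$$
Call a predicate *extreme* if it is among the first $J(v)$ or the last $J(v)$ predicates of $\mathcal P$ in its bin, in rank order.

Let $[v,v+\sigma)$ be the bin of $p_u$, and suppose it occupies ranks $r_1,\dots,r_2$. Then
$$\theta^-+\sigma<v,\qquad \theta^+-\sigma\ge v+\sigma,\qquad \theta^\pm\ge v-4\sigma .$$
The last inequality and $Q\subseteq Q_u$ give $F_Q(\theta^\pm)\le e^8F_{Q_u}(v)$. By (3), (4) and integrality, $U\ge r_2-J(v)$ and $L\le r_1+J(v)$.

So if $p_u$ is not extreme, then $L\le\operatorname{rank}(p_u)\le U$. The other halves of (3) and (4) then give $1\le L\le U\le M$, $y_U\ge x_{p_u}-5\sigma$ and $y_L\le x_{p_u}+5\sigma$.

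It remains to bound the probability that $p_u$ is extreme. Given $Q_u$, the set of extreme predicates is fixed. Write $m_C=m_C(Q_u)$. By (2),
$$\begin{aligned}\Pr[p_u\text{ is extreme}\mid Q_u]&\le\sum_v2J(v)\frac{e^{2+v/\sigma}}{W_u}\\&\le4c\eta e^{10}\sum_C\frac{e^{m_C/\sigma}}{W_u}\sum_ve^{-|m_C-v|/\sigma}\le16c\eta e^{10}=\frac\beta{10}.\end{aligned}$$
The row fails with probability at most $\beta/3+\beta/5+\beta/10<\beta$. ∎

### A.5 Lower Bounds (Theorem 5.1)

Here we measure influences and errors in units of $a=\Delta/4$. In these units all errors are at least 1, and $\alpha_T\ge\Lambda$. Let $\rho$ be the cost of the mechanism.

**Encoding counts as influences.** Name the attribute values $0,\dots,N-1$. Given a table $X$ with $n$ rows, let $z_p$ be the number of rows that satisfy $p=(A_j=v)$ if $v\ne0$, and let $z_p=0$ if $v=0$. Group 1 consists of $X$ and $n'$ all-zero rows. Group 2 consists of $n+n'$ all-zero rows.

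Predicates with $v=0$ have $f=0$ and hence influence 0. For the other predicates:

- For COUNT, $x_p=z_p(n+n'-z_p)/(n+n'+1)$.
- For SUM, give all rows the same aggregate value of magnitude $a$, and exchange the groups if it is negative. The same formula holds.
- For AVG, give the rows of $X$ the largest value and all other rows the smallest. Then $x_p=z_pn'/(n+n')$.

For $n'$ large in terms of $n$, we get $|x_p-z_p|\le1/4$ for all $X$ and $p$. The group sizes and aggregates do not depend on the entries of $X$, so revealing them does not help. Replacing one row of $X$ takes two neighboring steps.

**Lemma A.2.** Let $\xi_1,\dots,\xi_r$ be independent and uniform on $V\ge2$ values. Suppose the tables $X(\xi)$ have equal size and only $n$ of their rows depend on $\xi$. If each $\xi_u$ can be recovered from the output with probability at least $0.8$, then $\rho=\Omega(r\ln V/n^2)$.

*Proof.* Any two output laws have KL divergence at most $4\rho n^2$. By convexity, $I(\xi;\text{output})\le4\rho n^2$. By independence and Fano's inequality, this mutual information is at least $r(0.8\ln V-0.501)\ge0.07\,r\ln V$. ∎

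Let $r=\max(1,\lfloor\kappa/2\rfloor)\ge\kappa/3$. Form $r$ disjoint blocks of $B=\lfloor s/r\rfloor\ge2$ attributes. Since $B\ge s/(2\kappa)$, we have $\Lambda\le4\ln B$. The *count* of attribute $j$ means $z_{(A_j=1)}$. Any base counts can be supplied by rows that do not depend on $\xi$. Unspecified entries are zero, and lists of given predicates are padded arbitrarily to length $k$.

**Item 1, the term $\ln(eM/\kappa)$.** Let $X$ be $n=\lceil\alpha_T\rceil+1$ copies of a row that has one nonzero entry in each block. Let $\xi_u$ specify the position and value of that entry in block $u$, so that $V=B(N-1)$.

The first $r$ entries of an accurate list are exactly the $r$ predicates with $z_p=n$, and they reveal $\xi$. Since $\ln(eM/\kappa)=\Lambda+\ln N\le5\ln V$, Lemma A.2 gives $\rho=\Omega(\kappa\ln(eM/\kappa)/\alpha_T^2)$.

**Item 1, the term $\Lambda^2$.** If $\Lambda\le16$, the preceding bound suffices. Otherwise $\kappa=k$ and $\ell=\ln(s/k)>15$. Let $n=\lceil100\alpha_T\rceil\ge100\ell$.

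Draw $\phi_1,\dots,\phi_s$ independently with density $(\ell/4)e^{-\ell|\phi|/2}$. Given $\phi$, draw the entries $X_{ij}\in\{0,1\}$ of an $n$-row table independently, with means $\pi_j=e^{\phi_j}/(1+e^{\phi_j})$. Let $S$ be the set of $j$ for which $(A_j=1)$ is listed, so that $|S|\le k$.

We have $\Pr[\phi_j\ge1]=e^{-\ell/2}/2$, and $\phi_j\ge1$ implies $\pi_j>0.73$. By Hoeffding's inequality, each count independently reaches $0.7n$ with probability at least $e^{-\ell/2}/4$. The expected number of such counts is at least $ke^{\ell/2}/4\ge400k$. By Chebyshev's inequality, there are at least $k$ of them with probability at least $0.99$. So with probability at least $0.89$, the set $S$ consists of $k$ attributes whose counts are at least $0.6n$.

The expected number of $j$ with $\phi_j\le0$ and count at least $0.6n$ is at most $se^{-0.02n}\le0.01k$. Thus $S$ contains at least $0.88k$ indices with $\phi_j>0$ in expectation, and
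$$\mathbb E\sum_{j\in S}\operatorname{sign}\phi_j\ge0.76k .$$

Put $Y_i=\sum_{j\in S}(X_{ij}-\pi_j)$. Differentiating the likelihood gives
$$\frac{\partial}{\partial\phi_j}\Pr[j\in S\mid\phi]=\mathbb E\Big[\mathbf 1_{j\in S}\sum_i(X_{ij}-\pi_j)\,\Big|\,\phi\Big].$$
Integrate by parts against the density of $\phi_j$ and sum over $j$:
$$\sum_i\mathbb EY_i=\frac\ell2\,\mathbb E\sum_{j\in S}\operatorname{sign}\phi_j\ge0.38\,k\ell .\tag{5}$$

Now fix $\phi$ and $i$. Let $S'$ be the corresponding set when row $i$ is resampled independently. By convexity, the KL divergence of the law of $(X_i,S)$ from that of $(X_i,S')$ is at most $4\rho$. Since $S'$ is independent of $X_i$, Hoeffding's lemma gives
$$\mathbb E\exp\Big(t\sum_{j\in S'}(X_{ij}-\pi_j)\Big)\le e^{t^2k/8}.$$
The Donsker–Varadhan inequality yields $t\,\mathbb E[Y_i\mid\phi]\le4\rho+t^2k/8$ for all $t>0$. Hence $\mathbb EY_i\le\sqrt{2k\rho}$. With (5), this gives $\rho=\Omega(k\ell^2/n^2)=\Omega(\kappa\Lambda^2/\alpha_T^2)$.

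**Item 3.** Let $n=\lceil\alpha_R\rceil+1$, and let $\xi_u$ be uniform on $\{0,\dots,B-1\}$. In block $u$, give the first attribute count $4un+n$, and take its predicate as a target. Give $\xi_u$ of the other attributes count $4un+2n$, and give the rest count $4un$. Only $2n$ rows depend on $\xi$.

The influence of each target differs from every other influence by more than $\alpha_R$. An accurate interval is therefore the single rank $(r-u)B+\xi_u+1$. Lemma A.2 gives $\rho=\Omega(r\ln B/n^2)=\Omega(\kappa\Lambda/\alpha_R^2)$.

**Item 4.** The top-$k$ term follows from item 1. For the other two terms, let $\alpha=\min(\alpha_I,\alpha_R)$ and $n=\lceil2\alpha\rceil+1$. Choose an integer $g>\alpha_T+2n+1$. Give two attributes of block $u$ the base count $(r+1-u)g$. A uniform bit $\xi_u$ decides which of the two receives $n$ more. Only $n$ rows depend on $\xi$.

In an accurate list, every row with index at most $2u$ comes from the first $u$ pairs. The rows are distinct and $2r-1\le k$, so row $2u-1$ comes from pair $u$.

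- If $\alpha=\alpha_I$, an accurate influence interval for this row shows whether it received the extra $n$.
- If $\alpha=\alpha_R$, an accurate rank interval is the single rank $2u-1$ or $2u$, which shows the same.

So $\xi_u$ is recovered with probability at least $0.8$, and Lemma A.2 gives $\rho=\Omega(\kappa/\alpha^2)$. The largest of the three terms is at least a third of their sum, which proves item 4.

**Item 2.** Use the tables of item 4 with $\alpha=\alpha_I$, and take the first predicate of each pair as a target. Its interval reveals $\xi_u$ with probability at least $0.9$. Lemma A.2 gives $\rho=\Omega(\kappa/\alpha_I^2)$. ∎
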